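# MULTISURFACE PATTERN SEPARATION WITH FEW PLANES: OPTIMAL INAPPROXIMABILITY IN FOUR DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multisurface method separates two finite pattern sets by a sequence of planes, each of which cuts off points of one set only. Any $N$ patterns can be separated in this way by cutting off one point at a time. Unless P = NP, this trivial bound is shown to be nearly the best that a polynomial-time algorithm can guarantee. In every fixed dimension $n\ge4$ and for every fixed $\varepsilon\in(0,\frac12)$, it is NP-hard to distinguish sets that can be separated by $N^{\varepsilon}$ planes from sets that require more than $N^{1-\varepsilon}$. Unless NP = RP, multisurface discriminants in these dimensions cannot be learned in polynomial time, under arbitrary distributions, by discriminants of the same form. For $n=2$, a polynomial-time algorithm uses at most $8k^2$ planes when $k$ suffice. The case $n=3$ is left open.

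## 1. Introduction.

Our concern is the number of planes needed to tell two pattern sets apart. Let $\mathcal A$ and $\mathcal B$ be disjoint, nonempty sets of rational points in $R^n$, with $N$ points in all. When their convex hulls meet, the multisurface method of Mangasarian [13] cuts off points of one set by a plane, discards them, and continues with the rest. The resulting discriminant is a *linear decision list*, or *list* for short:

$$\text{if } x\in H_1 \text{ then label}_1,\quad \ldots,\quad \text{else if } x\in H_s \text{ then label}_s,\quad \text{else label}_{s+1}. \tag{1.1}$$

Here each $H_j$ is an open or closed halfspace and each label is $\mathcal A$ or $\mathcal B$. We say that (1.1) has $s$ planes. The method is usually stated with pairs of parallel planes. On finite sets, $p$ pairs give a list with at most $2p$ planes, and a list with $s$ planes gives at most $s+1$ pairs, so the distinction will not matter.

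Mangasarian, Setiono and Wolberg [14] showed that each stage can be carried out in polynomial time by linear programming. They separated 369 breast cancer samples in $R^9$ by four pairs of planes, where another linear program needed seven. A small count matters because the standard bounds on the error for new samples grow with it [3]. However, their analysis guarantees only that each stage removes at least one point. This raises the question whether some efficient method finds a short list whenever one exists, at least when the dimension is small.

Our main result (Theorem 4.5) is that no such method exists unless P = NP. Already in $R^4$ it is NP-hard to distinguish sets separable by $N^\varepsilon$ planes from sets that need more than $N^{1-\varepsilon}$. The exponent 1 is optimal, since cutting off one vertex of the convex hull at a time takes fewer than $N$ planes. The bound tolerates misclassified points, and therefore also yields hardness of learning from samples (Theorem 5.1). In the plane, on the other hand, a short list can always be found efficiently when one exists (Theorem 2.2).

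Earlier hardness results are of a different kind. Megiddo [15] proved NP-completeness of exact polyhedral separation problems. Strong inapproximability is known for intersections of halfspaces [1], linear decision trees [9] and Boolean decision lists [11], but in each case the dimension grows with the input. In fixed dimension, greedy covering comes within a factor $O(\log N)$ of the fewest planes, both for a convex separating polyhedron [5] and for an unordered arrangement of planes [6]. We know of no earlier inapproximability factor growing with $N$ for lists in fixed dimension.

The proof has two parts. Section 3 converts the partition problem into a question about monotone circuits, and Section 4 simulates any such circuit by a point set in $R^4$. The PCP theorem is not used. Apart from the NP-completeness of partition, the only substantial result quoted in these two sections is an extractor construction [10].

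Some notation follows. The scalar product of $x$ and $y$ is written $xy$, the $p$-norm is $\|x\|_p$, and $e^i$ is the $i$th coordinate vector. The number of elements of a set $X$ is $|X|$, and its convex hull is $\operatorname{conv}X$.

## 2. Pattern sets in the plane.

For $n=2$ one can afford to remove, at each stage, every point that can be cut off.

**ALGORITHM 2.1.** *Repeat the following steps. As soon as one set is empty, stop and use the other as the final label.*

(i) *For each $x\in\mathcal A\setminus\operatorname{conv}\mathcal B$, let $I(x)$ be the open arc of directions $c$ with $cx>\max_{y\in\mathcal B}cy$. Find a set of directions that meets all these arcs and has at most one element more than the minimum. For each such $c$, append the halfspace $\{x\mid cx>\max_{y\in\mathcal B}cy\}$ with label $\mathcal A$. Delete the points cut off.*

(ii) *Do the same with $\mathcal A$ and $\mathcal B$ exchanged.*

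COMMENT. To find the directions, choose one arbitrarily. The arcs that miss it are intervals on a line, for which the greedy rule is optimal. The algorithm therefore runs in polynomial time.

**THEOREM 2.2.** *If $\mathcal A,\mathcal B\subset R^2$ can be separated by a list with $k$ planes, then Algorithm 2.1 separates them with at most $8k^2$ planes.*

*Proof.* Let the given list have normals $c^1,\ldots,c^k$. Divide the points into $k+1$ groups according to the clause of (1.1) that labels them. Any two groups are strictly separated in one of the directions $\pm c^i$. Once the first $i-1$ groups are gone, group $i$ lies outside the convex hull of the remaining points of the other set, and the next iteration removes it. Hence there are at most $k$ iterations. It remains to show that $4k-1$ directions meet all the arcs in step (i).

Let $\mathcal B_1,\ldots,\mathcal B_g$, $g\le k$, be the nonempty remainders of the groups of $\mathcal B$, and put $h_l(c)=\max_{y\in\mathcal B_l}cy$. Two of these functions agree in at most two directions. Indeed, in coordinates for which $\mathcal B_l$ has $y_1>0$ and $\mathcal B_{l'}$ has $y_1<0$, the difference $h_l-h_{l'}$ at $(t,\pm1)$ is strictly increasing in $t$, and at $(\pm1,0)$ it is nonzero. By the standard bound on upper envelopes of such functions [16], the circle of directions splits into at most $2g-1$ closed arcs, on each of which a single $h_l$ is largest. Take the endpoints of these arcs together with the directions $\pm c^i$.

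Suppose $I(x)$ meets the arc $Z$ on which $h_l$ is largest. The arc $\{c\mid cx>h_l(c)\}$ coincides with $I(x)$ within $Z$, and it contains some $\pm c^i$. Either that direction lies in $Z$, or the arc contains an endpoint of $Z$. In both cases $I(x)$ contains a chosen direction. ■

## 3. Monotone circuits from the partition problem.

A *monotone circuit* is an acyclic directed graph whose vertices, called gates, are either inputs or AND and OR gates with two predecessors. One noninput gate is the output. We need circuits for which it is hard to tell whether very few true inputs suffice or half of all inputs are necessary.

Weaker gaps for this problem were proved in [2,7]. The use of dispersers to widen such a gap comes from Umans [17], who worked with more general circuits. Reduction modulo many primes is the familiar device of fingerprinting [12]. The principle that consistent tables with few entries must come from a true solution appears in [4], and large supports of tables also underlie recent hardness results for lattices [18]. We prove the version that we need.

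The partition problem gives positive integers $d_1,\ldots,d_m$. A *walk* is a sequence with $s_0=0$ and $s_j=s_{j-1}\pm d_j$. The instance is *solvable* if some walk has $s_m=0$, and deciding this is NP-complete [8]. An integer is *attainable at $j$* if it equals $s_j$ for some walk.

Choose an integer $\ell\ge m$, polynomial in the input length, with $2\sum d_j\le2^\ell$. We may assume that $\ell$ exceeds any given constant. Note that a nonzero integer of absolute value at most $2^\ell$ has at most $\ell$ prime divisors.

Let $\Pi$ be a set of primes, let $w\ge1$, and let $s$ be attainable at $j_0$. A *window* of type $(\Pi,w,j_0,s)$ is a pair $(P,J)$ with

$$P\subset\Pi,\quad |P|\in\{1,2\},\quad J\subset\{j_0,\ldots,m\},\quad |J|\le w.$$

A *record* consists of a window and residues $y(p,j)$ modulo $p$, for $p\in P$ and $j\in J$, such that:

(a) $y(p,j_0)\equiv s$ if $j_0\in J$;

(b) $y(p,m)\equiv0$ if $m\in J$;

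(c) if $j-1,j\in J$, then $y(p,j)\equiv y(p,j-1)\pm d_j$, with the same sign for all $p\in P$.

A nonempty family $F$ of records is *closed* if, for every record of $F$ on $(P,J)$ and every window $(P',J')$ with $P\cap P'\ne\emptyset$, some record of $F$ on $(P',J')$ agrees with it on $(P\cap P')\times(J\cap J')$. A closed family has a record on every window and contains the restrictions of its records.

**LEMMA 3.1.** *Suppose the instance is unsolvable. Let $L\ge1$ and $r\ge0$ be integers with $|\Pi|>\ell+2r\ell^2L^2$. Then every closed family $F$ of type $(\Pi,r+1,j_0,s)$ contains at least $L^r$ records with $j_0\notin J$.*

*Proof.* We use induction on $r$. For $r=0$, take a record with $J=\emptyset$.

Let $r\ge1$. For $j=j_0,j_0+1,\ldots$ we construct nonempty sets $X_j$ of integers attainable at $j$, and decreasing sets of primes $\Pi_j$, such that:

(i) the elements of $X_j$ are distinct modulo each $p\in\Pi_j$;

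(ii) for each $P\subset\Pi_j$, the records of $F$ on $(P,\{j\})$ are exactly the reductions of the elements of $X_j$.

Start with $X_{j_0}=\{s\}$ and $\Pi_{j_0}=\Pi$. Suppose $j\le m$ and $|X_{j-1}|\le L$. Let $Y=\{x\pm d_j\mid x\in X_{j-1}\}$. Obtain $\Pi_j$ from $\Pi_{j-1}$ by deleting the primes that divide a nonzero difference of elements of $Y$. At most $2L^2\ell$ primes are deleted.

Let $P\subset\Pi_j$. By (ii) and (c), each record of $F$ on $(P,\{j-1,j\})$ is the reduction of a pair $(x,x\pm d_j)$ with $x\in X_{j-1}$. Let $E_P$ be the nonempty set of pairs that occur. A pair is determined by its reduction modulo any one prime of $\Pi_j$. Closedness therefore gives $E_P=E_{P'}$ whenever $P$ and $P'$ meet, and so $E_P$ does not depend on $P$. Let $X_j$ be the set of its second components. Then (i) holds by the choice of $\Pi_j$. Property (ii) follows by extending and restricting records between $\{j\}$ and $\{j-1,j\}$.

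If the construction reached $j=m$, then by (b) the elements of $X_m$ would be divisible by more than $\ell$ primes. They would be zero, and the instance would be solvable. The construction thus stops at some $j_1$ with $j_0<j_1<m$ and $|X_{j_1}|>L$. Moreover, $|\Pi_{j_1}|>\ell+2(r-1)\ell^2L^2$.

For $x\in X_{j_1}$ define a family $F^x$ of type $(\Pi_{j_1},r,j_1,x)$. Its records on $(P,J)$ are the restrictions of those records of $F$ on $(P,J\cup\{j_1\})$ whose residues at $j_1$ are those of $x$. By (ii), $F^x$ is nonempty.

To see that $F^x$ is closed, apply the closedness of $F$ with the new window $(P',J'\cup\{j_1\})$. By (ii), the resulting record reduces some $x'\in X_{j_1}$ at $j_1$. Since $x'\equiv x$ modulo a prime of $P\cap P'$, (i) gives $x'=x$.

By induction, $F^x$ has at least $L^{r-1}$ records with $j_1\notin J$. Adjoining the residues of $x$ at $j_1$ turns them into distinct records of $F$ that omit $j_0$. By (i), different $x$ give different records. There are thus at least $L^r$ in all. ■

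We shall use the following consequence of the extractor theorem of Guruswami, Umans and Vadhan [10, Theorem 1.5]. There is an absolute constant $C$ with this property. If $U\ge2$ is a power of two and $2^\mu\ge U^2$, there is a map

$$\Phi:\{0,1\}^\mu\times\{1,\ldots,D\}\to\{1,\ldots,U\},\qquad D\le\mu^C, \tag{3.1}$$

computable in time polynomial in $\mu$, such that the image of $Z\times\{1,\ldots,D\}$ has at least $U/2$ elements whenever $|Z|\ge U^2$.

**THEOREM 3.2.** *Fix an integer $b\ge1$. From a partition instance one can compute in polynomial time an integer $K\ge\ell$ and a monotone circuit $\Gamma$ with $U=K^b$ inputs, with the following properties. If the instance is solvable, some assignment with at most $K$ true inputs satisfies $\Gamma$. Otherwise every satisfying assignment has at least $U/2$ true inputs.*

*Proof.* Put $r=20b$. Let $L$ be the least power of two with $L\ge9r^2\ell^4(\ell+2)^{r+1}$, and put $K=L^{10}$, so that $L^r=U^2$. Let $\Pi$ consist of the first $3r\ell^2L^2$ primes, and consider records of type $(\Pi,r+1,0,0)$. Their number $T$ is polynomial in $\ell$. The number of windows is at most $|\Pi|^2(\ell+2)^{r+1}\le L^5$.

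A walk ending at zero gives a closed family with one record on each window. If there is no such walk, Lemma 3.1 shows that every closed family has at least $U^2$ records.

Take one input $g_0(y)$ for each record $y$, and for $0\le i<T$ put

$$g_{i+1}(y)=g_i(y)\wedge\bigwedge_{(P',J')}\ \bigvee_{y'}g_i(y'). \tag{3.2}$$

Here $(P',J')$ ranges over the windows sharing a prime with the window of $y$, and $y'$ ranges over the records on $(P',J')$ that agree with $y$. The set of true records shrinks until it becomes stationary, which takes at most $T$ rounds. Hence $\bigvee_yg_T(y)$ is true exactly when the true inputs contain a closed family.

Replace any empty disjunction by the conjunction of $U^2$ further inputs, and split all gates into binary ones. The resulting circuit can be satisfied by at most $L^5$ true inputs in the solvable case. Otherwise it needs at least $U^2$.

Finally, name its inputs by strings $z$ of length $\mu=O(\log\ell)$. Introduce $U$ new inputs, and replace each old input $z$ by the conjunction of the new inputs $\Phi(z,1),\ldots,\Phi(z,D)$. For large $\ell$ we have $DL^5\le K$, which proves the first assertion. The second follows from the property of (3.1). ■

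A plane can always cut off a single extreme point, so in the geometric simulation any gate can be bypassed at a price. We need a gap that survives this.

A *weighted circuit* is a monotone circuit whose gates have positive integer weights, with weight one on the inputs. A *derivation* is a sequence of distinct gates that includes the output, in which each AND gate follows both of its predecessors and each OR gate follows at least one. A set $G$ of gates is *forcing* if the output is true when the gates of $G$ are declared true, the other inputs are false, and the remaining gates are evaluated as usual.

**THEOREM 3.3.** *Fix $\varepsilon>0$. From a partition instance one can compute in polynomial time a weighted circuit of total weight $\Omega\ge\ell$ with the following properties. If the instance is solvable, there is a derivation of length at most $\Omega^\varepsilon$. Otherwise every forcing set has weight at least $\Omega^{1-\varepsilon}$.*

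*Proof.* Apply Theorem 3.2 with $b\ge2/\varepsilon$. Let $\Gamma$ have $M$ gates, and fix a constant $t$ with $M\le K^{t-1}$. We may assume $K\ge2^t(t+1)$.

Place a copy of $\Gamma$ at each internal vertex of the complete $U$-ary tree of depth $t$, and an input at each leaf. Identify the inputs of each copy with the outputs of its children. Give the noninput gates of a copy at depth $j$ the weight $U^{t-j}$. Then

$$U^t\le\Omega\le(tM+1)U^t.$$

In the solvable case, start at the root and use at most $K$ children of each copy that is used. The true gates of these copies, together with the leaves used, form a derivation of length at most $(t+1)MK^t\le K^{2t}\le\Omega^\varepsilon$.

In the unsolvable case, let $G$ be forcing, with $g_j$ gates at depth $j$. Let $R_j$ count the vertices at depth $j$ whose output is true. A true copy containing no gate of $G$ has at least $U/2$ true children. Thus

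$$R_0=1,\qquad R_{j+1}\ge\tfrac U2(R_j-g_j),\qquad R_t=g_t.$$

Multiplying the middle inequality by $(2/U)^{j+1}$ and summing gives $\sum_{j=0}^tg_j(2/U)^j\ge1$. The weight of $G$ is therefore

$$\sum_{j=0}^t g_jU^{t-j}\ge(U/2)^t\ge\Omega/K^t\ge\Omega^{1-\varepsilon}.\qquad ■$$

## 4. Pattern sets in four dimensions.

Fix a weighted circuit of total weight $\Omega$. Put $H=100\Omega$ and

$$\kappa=H^{-5},\quad\eta=H^{-6},\quad\theta=H^{-13},\quad\rho=H^{-14},\quad\sigma=H^{-19},\quad\delta=H^{-36}. \tag{4.1}$$

We write $R^4=R^2\times R^2$, and use the parabola $\pi(i)=(i,i^2-1)$ in each factor. Two elementary estimates will be needed.

**LEMMA 4.1.** (a) *If a polynomial of degree at most two has absolute value at most $\tau$ at three distinct integers of $[1,H]$, then its coefficients have absolute value at most $3H^2\tau$.*

(b) *Let $1\le i<H$ be an integer. Given two numbers within $\kappa$ of 1, there is $u\in R^2$ for which $u\pi(i)$ and $u\pi(i+1)$ equal these numbers. It satisfies $u_1>0$, $\|u\|_\infty\le\frac32$, and $u\pi(h)\le1-H^{-2}$ for every other integer $h\in[1,H]$.*

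*Proof.* Part (a) holds because the three Lagrange basis polynomials have coefficients of absolute value at most $H^2$.

For (b), let $\bar u=(2i+1,-1)/(i^2+i+1)$. Then $1/H\le\bar u_1\le1$ and

$$\bar u\pi(h)=1-\frac{(h-i)(h-i-1)}{i^2+i+1}.$$

This equals 1 at $h=i,i+1$ and is at most $1-2H^{-2}$ at the other integers. The matrix with rows $\pi(i),\pi(i+1)$ has determinant $i^2+i+1$, and the entries of its inverse have absolute value at most 2. Hence $\|u-\bar u\|_\infty\le4\kappa$. Since $\|\pi(h)\|_1\le2H^2$, the assertions follow. ■

**CONSTRUCTION 4.2.**

(0) *Objects.* Number the gates $g=1,2,\ldots$. Each noninput gate has two *wires*, one from each predecessor, which we call the *tail* of the wire. Each noninput gate and each wire has a *guard*. There are also one *key* and seven *anchors*. A gate, its wires and its three guards each have *size* equal to the weight of the gate. The key and the anchors have size $\Omega$.

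(i) *Centers.* Each object $v$ receives a center $z_v$ as follows.

| Object | Center |
|---|---|
| gate $g$ | $(\pi(2g),0,0)$ |
| guard of gate $g$ | $(\pi(2g+1),-\eta,0)$ |
| wires of gate $g$ | $(0,0,\pi(4g+1))$ and $(0,0,\pi(4g+2))$ |
| their respective guards | $(-\eta,0,\pi(4g))$ and $(-\eta,0,\pi(4g+3))$ |
| key | $-e^3$ |
| anchors | $\pm\frac12e^1,\ \pm\frac12e^2,\ \frac12e^3,\ \pm\frac12e^4$ |

(ii) *Aim points.* The *target* of a wire is the center of its tail. The target of an OR gate is the midpoint of the centers of its wires. An AND gate has both wire centers as targets. For a gate or wire $v$ with guard $v^*$, each target $y$ defines an *aim point*

$$q=(1-\theta)\big((1-\lambda)z_{v^*}+\lambda y\big). \tag{4.2}$$

Here $\lambda=\eta/(\eta+y_3)$ for a gate and $\lambda=\eta/(\eta+y_1)$ for a wire, so that $\eta/(2H)\le\lambda\le\eta$.

The aim point of the key is $1-\theta$ times the center of the output gate. Guards of gates aim at $-\eta e^3$, guards of wires at $-\eta e^1$, and anchors at $0$.

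(iii) *Clusters.* The *cluster* of an input gate consists of its center. The cluster of any other object, with center $z$ and size $w$, consists of the points

$$z+h\sigma(q-z)+h^2\sigma(q'-z),\qquad h=1,\ldots,w. \tag{4.3}$$

For an AND gate, $q$ and $q'$ are its two aim points. Otherwise $q$ is the aim point and $q'=z$.

(iv) *Patterns.* Let $f=(1,0,2,0)$. Replace each cluster point $x$ by the *pair* $x+\delta f\in\mathcal A$ and $x-\delta f\in\mathcal B$.

COMMENT. A correct list must split each pair, so each of its planes can affect only pairs that nearly lie on it. To remove a whole cluster at once, a plane must pass through the aim points of that cluster. These lie inside the convex hull of the remaining points until the appropriate predecessors have been removed. The guards serve to keep all clusters but the key on four common planes, which become usable once the key is gone.

All centers and aim points have 1-norm at most $2H^2$. Therefore every point $x$ of a cluster satisfies

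$$\|x-z\|_1\le8H^4\sigma\le\rho. \tag{4.4}$$

For a gate, each aim point exceeds the center by at least $\frac12$ in the first coordinate. For the other objects, $\|q-z\|_\infty\ge\frac12$. Distinct centers are at least $\frac12$ apart. Thus all cluster points are at least $\sigma/2$ apart in the $\infty$-norm, and $\mathcal A$ and $\mathcal B$ are disjoint. Their coordinates are rationals with $O(\log\Omega)$ bits, and

$$16\Omega\le N\le28\Omega. \tag{4.5}$$

**THEOREM 4.3.** *If the circuit has a derivation of length $p$, then $\mathcal A$ and $\mathcal B$ can be separated by a list with at most $6p+10$ planes.*

*Proof.* Call a plane $cx=\beta$ *usable* if $0<|cf|\le5$ and every remaining cluster point either lies on it or satisfies $cx\le\beta-\theta/2$. The pairs on a usable plane can be removed by two halfspaces. First, $cx>\beta$ cuts off one member of each pair, all from the same set. Then $cx>\beta-2\delta|cf|$ cuts off the other members and nothing else.

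Follow the derivation. For each gate, first remove the clusters of those of its wires whose tails have been removed, and then its own cluster. Afterwards remove the key. This takes at most $3p+1$ removals. For each object $v$ in turn we exhibit a usable plane $cx=1$ through its cluster. We write $c=(c',c'')$ and obtain the two parts from Lemma 4.1(b).

If $v$ is a wire or a noninput gate, we require $cz_v=1$ and $cz_{v^*}=1-\theta$. By (4.2), the condition $cq=1$ then becomes $cy=a(y)$, where

$$a(y)=1-\theta+\frac1\lambda\Big(\frac1{1-\theta}-(1-\theta)\Big)\in[1,\,1+6H^{-6}].$$

*AND gate.* Choose $c''$ with value $a(y)$ at each of the two wire centers $y$. Then choose $c'$ so that $cz_v=1$ and $cz_{v^*}=1-\theta$. The second condition prescribes the value $1-\theta+\eta c''_1$ on the parabola, which is within $\kappa$ of 1.

*OR gate.* Choose $c''$ with value $2a(y)-1+\kappa/2$ at a removed wire and $1-\kappa/2$ at the other wire. Choose $c'$ as before.

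*Wire.* Choose $c'$ with value $a(y)$ at the tail and $1-\kappa$ at the next point of the parabola. Then choose $c''$ so that $cz_v=1$ and $cz_{v^*}=1-\theta$.

*Input gate.* Choose $c'$ with value 1 at the gate and $1-\kappa$ at the next point of the parabola. Put $c''=0$.

*Key.* Choose $c'$ with value $1/(1-\theta)$ at the output gate and $1-\kappa$ at the next point of the parabola. Put $c''=(-1,0)$.

In each case the plane contains the center and the aim points of $v$, and hence its cluster. Every other remaining center satisfies $cz\le1-\theta$. This follows from the prescribed values and Lemma 4.1(b), since the offset of a guard contributes at most $\frac32\eta$, an anchor has $cz\le\frac34$, and the key has $cz\le0$ until its own turn. By (4.4), the other remaining cluster points satisfy $cx\le1-\theta/2$. Finally, $cf=c_1+2c_3$ is negative for the key and positive otherwise, with $|cf|\le\frac92$. The plane is thus usable.

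Once the key is gone, the following four planes are usable in turn:

1. $-x_3=\eta$, which contains the guards of gates;
2. $-x_3=0$, which contains the remaining gates and six anchors;
3. $-x_1=\eta$, which contains the guards of wires;
4. $-x_1=0$, which contains the remaining wires and the last anchor.

The gates and wires lie on these planes by the choice of $\lambda$ in (4.2). In all we have used at most $2(3p+5)$ halfspaces. ■

**THEOREM 4.4.** *Suppose every forcing set of the circuit has weight at least $\omega$. If a list with $s$ planes misclassifies $E$ points of $\mathcal A\cup\mathcal B$, then $10s+E\ge\omega$.*

*Proof.* Note that $\omega\le\Omega$. Discard the pairs that have a misclassified member, of which there are at most $E$. Process the halfspaces of the list in order. An undiscarded pair is *intact* until some halfspace contains one of its members, and that step *breaks* it. A cluster is *alive* while it has an intact pair, and *dead* otherwise.

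No halfspace contains both members of an intact pair, since they would receive the same label. For the same reason, all clusters are dead at the end. We stop at the first moment, possibly before the first step, at which the key or an anchor is dead. Only the steps up to that moment are considered below.

Consider one such step. Write its halfspace as $cx>\beta-3\delta$ or $cx\ge\beta-3\delta$, with $\|c\|_\infty=1$. Since $|cf|\le3$, the cluster points satisfy

$$cx\le\beta\ \text{ for intact pairs},\qquad \beta-6\delta\le cx\le\beta\ \text{ for pairs broken at this step}. \tag{4.6}$$

By (4.4), the center of every living cluster has $cz\le\beta+\rho$. The key and all anchors are alive, and one of them has $cz\ge\frac12$. Hence $\beta\ge\frac13$. We draw two conclusions.

*First, the step breaks pairs in at most five clusters other than anchors.* Suppose it did so in three clusters belonging to gates or their guards. By (4.4) and (4.6), the polynomial $c_2i^2+c_1i-(c_2+\beta)$ would have absolute value at most $\eta+\rho+6\delta\le2\eta$ at three integers of $[1,H]$. Lemma 4.1(a) would give $\beta\le12H^2\eta<\frac13$, a contradiction. The same argument applies to wires and their guards. The fifth cluster is the key.

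*Second, if the step breaks three pairs of one cluster, then every aim point $q$ of that cluster satisfies*

$$cq\ge\beta-\rho. \tag{4.7}$$

Indeed, by (4.3) and (4.6), Lemma 4.1(a) applies with $\tau=6\delta$ to

$$(cz-\beta)+h\sigma\,c(q-z)+h^2\sigma\,c(q'-z).$$

It gives $|cq-\beta|\le18H^2\delta(1+1/\sigma)\le\rho$, and likewise for $q'$.

Inequality (4.7) is impossible for guards and anchors, which have $cq\le\eta$. It is also impossible when $q$ is $1-\theta$ times a convex combination of centers of living clusters, because then

$$cq\le(1-\theta)(\beta+\rho)\le\beta+\rho-\theta/3<\beta-\rho. \tag{4.8}$$

Call a cluster *worn* if it is dead when we stop, although no step broke more than two of its pairs. Every dead guard or anchor is worn. If the key or an anchor is worn, then $2s+E\ge\Omega$ and we are done. We may therefore assume that the key is dead and not worn.

Let $G$ be the set of gates for which the gate itself, one of its wires, or one of its three guards is worn. By the first conclusion, the worn clusters have total size at most $10s+E$. This also bounds the weight of $G$. It remains to show that $G$ is forcing.

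We claim that every dead gate is true when the gates of $G$ are declared true, and we argue by induction on the time of death. Let $g\notin G$ be dead. It is not an input, since a dead cluster of size one is worn. Some step broke three of its pairs, and its guard was then alive. By (4.7) and (4.8), both of its wires were dead before that step if $g$ is an AND gate, and at least one was if $g$ is an OR gate.

These dead wires are not worn, and their guards are alive. The same argument shows that their tails died earlier still. The tails are true by induction, and hence so is $g$.

Finally, some step broke three pairs of the key. By (4.7) and (4.8), the output gate was dead before that step. It is therefore true, so $G$ is forcing and $\omega\le10s+E$. ■

The main result now follows.

**THEOREM 4.5.** *Fix $n\ge4$ and $\varepsilon\in(0,\frac12)$. Given disjoint sets $\mathcal A,\mathcal B\subset R^n$ with $N$ points in all, whose coordinates are rationals with $O(\log N)$ bits, it is NP-hard to distinguish between the following cases.*

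(a) *Some list with at most $N^\varepsilon$ planes separates $\mathcal A$ and $\mathcal B$.*

(b) *For every list, the number of planes plus the number of misclassified points exceeds $N^{1-\varepsilon}$.*

*Proof.* Apply Theorem 3.3 with $\varepsilon/2$, and then Construction 4.2. If the partition instance is solvable, Theorem 4.3 gives a separating list with at most $6\Omega^{\varepsilon/2}+10$ planes. Otherwise Theorem 4.4 gives $s+E\ge\Omega^{1-\varepsilon/2}/10$ for every list. By (4.5), these bounds imply (a) and (b) respectively once $\ell$, and hence $\Omega$, is large.

For $n>4$, append zero coordinates. A list in $R^n$ restricts to a list in $R^4$ with no more planes. ■

In particular, unless P = NP, the least number $k$ of planes cannot be approximated in polynomial time within a factor $N^{1-\gamma}$, for any fixed $\gamma>0$ and $n\ge4$. Nor can a polynomial-time algorithm guarantee $k^aN^{1-\gamma}$ planes, however large the constant $a$.

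## 5. An application to learning from samples.

In diagnosis the aim is to classify new samples, and a few errors on the training set may be acceptable. Theorem 4.5 covers this setting too.

Consider a distribution on points of $R^n$ with $B$-bit rational coordinates, labelled by an unknown list with at most $k$ planes. A *learning algorithm* is given $k$, $B$, an integer $q$, and access to independent labelled samples. For every such distribution it must, with probability at least $\frac23$, write down a discriminant whose error probability on a new sample is at most $1/q$.

**THEOREM 5.1.** *Fix $n\ge4$. Unless NP = RP, no learning algorithm runs in time polynomial in $k$, $B$ and $q$ and always outputs a list, of whatever length.*

*Proof.* Suppose such an algorithm exists. Run it on the uniform distribution over the points of Theorem 4.5, with $k=\lceil N^\varepsilon\rceil$, $q=\lceil2N^\varepsilon\rceil$ and $B=O(\log N)$. Fix $\varepsilon$ so small that its time bound is at most $N^{1/2}$ for large $N$, and halt it at that bound. Accept if it has produced a list with $s+E\le N^{1-\varepsilon}$. This can be checked in polynomial time.

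In case (b) we never accept. In case (a), with probability at least $\frac23$ we have $s\le N^{1/2}\le N^{1-\varepsilon}/2$ and $E\le N/q\le N^{1-\varepsilon}/2$, and we accept. Thus the partition problem is in RP. ■

The requirement that the output be a list is essential. In fixed dimension the same data can be learned in polynomial time if arbitrary Boolean combinations of halfspaces are allowed as output [6].

## 6. Conclusions.

Each stage of the multisurface method can be computed by linear programming, but choosing the stages so that few are needed is intractable even with four measurements per pattern. Unless P = NP, every polynomial-time method must on some inputs use more than $N^{1-\varepsilon}$ planes where $N^\varepsilon$ would do. Any general guarantee that a list computed in polynomial time is short, for $n\ge4$, must therefore rest on further assumptions about the data.

For $n=2$ a quadratic guarantee is available. Our construction uses the fact that in $R^4$ every vertex of one polygon can be adjacent to every vertex of another on a common convex hull. This fails for large polygons in $R^3$, and we have not settled that case.
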